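# List Decoding of Insertions and Deletions with Binary Linear Congruence Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Binary codes defined by linear congruences in the codeword bits are studied under list decoding of a constant number $\tau$ of insertions and deletions. For Varshamov–Tenengolts (VT) codes of length $n$, the maximum list size has order $n^{\tau-1}$. We determine how far further congruences can lower this exponent while the redundancy stays logarithmic. Let $N$ be the length of the received word and let $\kappa=\lfloor(\tau-|N-n|)/4\rfloor$. For every fixed $\varepsilon>0$, we give explicit congruences with redundancy $O(\log n)$ and list size $O(n^{\kappa+\varepsilon})$. For deletions only or insertions only, this is $O(n^\varepsilon)$. Conversely, every binary linear congruence code of redundancy $o(\log^2 n)$ has list size at least $n^{\kappa-o(1)}$, whatever its weights and moduli are. The optimal exponent is therefore $\kappa$, and it is $\lfloor\tau/4\rfloor$ for the worst received length.

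## I. Introduction

Insertions and deletions occur in DNA storage and whenever a receiver loses synchronization. The classical codes for these errors are the VT codes [2]. They consist of the binary words for which $\sum_i i x_i$ has a prescribed value modulo $n+1$, and they correct one insertion or deletion [3].

It is natural to try to handle more errors with other weights or with more congruences. Helberg codes [4], [5] follow this idea, but their redundancy is linear in $n$ already for two deletions. Codes of this form are called *linear congruence codes*, cf. [6]. Logarithmic redundancy for several deletions was obtained by other means [7]–[10], using functions of the codeword such as pattern occurrences or runs.

This paper deals with *list decoding* of linear congruence codes. The decoder has to return all codewords within Levenshtein distance $\tau$ of the received word, and the largest possible number $\ell$ of such codewords limits its efficiency. Wachter-Zeh [1] gave a list decoder for VT codes with $\ell\le n$ for $\tau=2$ and $\ell=O(n^{\tau-1})$ for every constant $\tau$. She also showed by the pigeonhole principle that $\ell\ge\binom n\tau/(n+1)$ for $\tau$ deletions and the largest VT code. That argument uses only the size of the code, and it gives nothing once the redundancy exceeds $\tau\log n$. This leaves open how much can be gained by adding congruences.

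We answer this question for binary codes and constant $\tau$. For a received word of length $N$, put
$$\kappa\triangleq\left\lfloor\frac{\tau-|N-n|}{4}\right\rfloor. \tag{1}$$
First, we show that a constant number of power sums, taken over residue classes of the positions, reduces the list size to $O(n^{\kappa+\varepsilon})$. The redundancy is $O(\log n)$, with a constant that depends on $\tau$ and $\varepsilon$. Second, we show that no linear congruence code of redundancy $o(\log^2 n)$ has an exponent below $\kappa$. To the best of our knowledge, neither bound on the list size was known.

Several related problems have been studied. Banerjee, Con, Wachter-Zeh and Yaakobi [12] estimate the *average* list size of VT codes for two insertions or two deletions. The Johnson-like bound of [1] was corrected in [13] and refined in [14], [15]. These bounds use the minimum distance rather than the structure of the code, and we do not rely on them. For unrestricted codes, Con, Gabrys, Singhvi and Yaakobi [11] achieve any constant list size $\ell$ with redundancy $\tau(1+1/\ell)\log n+O(1)$. Our codes do not compete with theirs. Our lower bound shows that for $\tau\ge4$ no linear congruence code can do so.

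Section II fixes the notation. Section III proves the upper bound, which is discussed in Section IV. Section V proves the matching lower bound.

## II. Preliminaries

### A. Notations and Definitions

All words are binary, logarithms have base two, and $[a,b]$ is the set of integers from $a$ to $b$. The Levenshtein distance $d_{\mathsf L}(\mathbf x,\mathbf y)$ is the least number of insertions and deletions that turn $\mathbf x$ into $\mathbf y$. A nonempty code $\mathcal C\subseteq\{0,1\}^n$ has redundancy $n-\log|\mathcal C|$. For a radius $\tau$ and a nonnegative length $N\in[n-\tau,n+\tau]$, its *maximum list size* is
$$\ell\triangleq\max_{\mathbf r\in\{0,1\}^N}\big|\{\mathbf c\in\mathcal C: d_{\mathsf L}(\mathbf c,\mathbf r)\le\tau\}\big|.$$

A *script* on $\mathbf r$ is a sequence of edits with positions $1\le p_1\le\dots\le p_t\le N+1$. An edit at position $p$ either deletes $r_p$, or inserts a given bit in front of $r_p$ (at the end if $p=N+1$). Insertions at the same position appear in the listed order, and no symbol is deleted twice. The *type* of a script records for each edit whether it deletes, inserts $0$, or inserts $1$. The type and the positions determine the resulting word.

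### B. Linear Congruence Codes

**Definition 1 (Linear Congruence Codes).** Let $G$ be a finite abelian group and let $w_1,\dots,w_n,a\in G$. The set
$$\Big\{\mathbf x\in\{0,1\}^n:\ \sum_{i=1}^n x_iw_i=a\Big\}$$
is a *linear congruence code*.

This allows any number of congruences with arbitrary moduli. Our upper bound uses the following instance.

**Definition 2 (Interleaved VT Codes of Order $k$).** Let $P,k\ge1$. For integers $\mathbf a=(a_{\rho,j})$, the code $\mathcal{VT}^{P,k}_{\mathbf a}(n)$ consists of all $\mathbf x\in\{0,1\}^n$ with
$$\sum_{i\equiv\rho \bmod P} i^jx_i\equiv a_{\rho,j}\pmod{n^{k+1}+1}\qquad\text{for all }\rho\in[0,P-1],\ j\in[0,k].$$

These codes partition $\{0,1\}^n$, so the largest one has redundancy at most $P(k+1)\log(n^{k+1}+1)$. Each sum lies in $[0,n^{k+1}]$ and is therefore fixed as an integer.

We call a finitely supported integer sequence $\mathbf e$ *$k$-null* if $\sum_{i\equiv\rho\bmod P}f(i)e_i=0$ for every $\rho$ and every real polynomial $f$ of degree at most $k$. This property is invariant under translation. The difference of two codewords of $\mathcal{VT}^{P,k}_{\mathbf a}(n)$ is $k$-null.

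Suppose that $\mathbf e$ is $k$-null and that $\sigma\ge1$ divides $P$. The *$\sigma$-step partial sums* $E_i=\sum_{j\ge0}e_{i-j\sigma}$ then vanish outside the smallest interval containing the support of $\mathbf e$. Moreover,
$$\sum_{i\equiv\rho\bmod\sigma}f(i)E_i=0\qquad\text{for all }\rho\text{ and all }f\text{ with }\deg f<k. \tag{2}$$
To see this, write $f(i)=F(i)-F(i+\sigma)$ with $\deg F\le k$ and sum by parts.

## III. Upper Bound on the List Size

Power sums were used for repetition errors in [16], arguments that count sign changes appear in [8], and interleaving is a standard tool for bursts [17]. Here these tools are applied on all scales. On a given scale, the edits form clusters. We show that the congruences locate every cluster, unless it has equally many insertions and deletions and at least two of each. We call such a cluster, and its type, *neutral*.

**Theorem 1 (Upper Bound).** *Fix $\tau\ge1$ and $\varepsilon>0$, and let $P=\tau!$. There is an integer $k=k(\tau,\varepsilon)$ such that, for all $\mathbf a$ and all $N\in[n-\tau,n+\tau]$, the code $\mathcal{VT}^{P,k}_{\mathbf a}(n)$ has maximum list size*
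$$\ell=O(n^{\kappa+\varepsilon}),$$
*with $\kappa$ as in (1). The implied constant depends only on $\tau$ and $\varepsilon$.*

Throughout this section, let
$$H=\lceil4\tau^2/\varepsilon\rceil,\qquad b=\lceil(n+\tau+2)^{1/H}\rceil,\qquad k_0=4H+3+2\tau(\tau+1).$$
We may assume that $n$, and hence $b$, is large in terms of $\tau$ and $H$. The first lemma allows us to treat distant clusters separately.

**Lemma 1 (Separation).** *There is a $k=k(\tau,H)$ with the following property. Let $\mathbf e=\mathbf e^{(1)}+\dots+\mathbf e^{(c)}$ with $c\le\tau$. Suppose that each $\mathbf e^{(\nu)}\in\{0,\pm1\}^n$ is supported within distance $D\ge1$ of an integer $z_\nu\in[1,2n]$, and that $|z_\nu-z_\mu|\ge bD$ for $\nu\ne\mu$. If $\mathbf e$ is $k$-null, then every $\mathbf e^{(\nu)}$ is $k_0$-null.*

*Proof:* It suffices to treat $\mathbf e^{(1)}$. Translate so that $z_1=0$, and order the other points so that $|z_2|\le\dots\le|z_c|$. Define
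$$h=H(k_0+2),\qquad h_\mu=H\Big(k_0+2+h\sum_{2\le\nu<\mu}h_\nu\Big)\quad\text{for }\mu\in[2,\tau],$$
and
$$g(x)=\prod_{\nu=2}^c\big(1-(x/z_\nu)^h\big)^{h_\nu}.$$
Let $k=k_0+h\sum_{\nu=2}^\tau h_\nu$.

On the support of $\mathbf e^{(1)}$ we have $|x/z_\nu|\le1/b$. Since $b^H\ge n$, this gives $g(x)=1+O(n^{-k_0-2})$.

On the support of $\mathbf e^{(\mu)}$ with $\mu\ge2$, the factor with index $\nu$ is $O(1)$ for $\nu>\mu$. It is $O(b^{-h_\mu})$ for $\nu=\mu$, and $O(n^{hh_\nu})$ for $\nu<\mu$. By the choice of $h_\mu$, we get $g(x)=O(n^{-k_0-2})$ there.

Now test $\mathbf e$ against $x^jg(x)$ for $j\le k_0$. This yields
$$\sum_{i\equiv\rho\bmod P}i^je^{(1)}_i=O(1/n).$$
The left side is an integer, so it is zero. ∎

The second lemma shows that a cluster which is not neutral cannot lie in four distant places.

**Lemma 2 (One Cluster).** *Let $\mathbf r$ have length at most $b^H$, and let $D\ge1$ be an integer. Let $\mathbf y^{(1)},\dots,\mathbf y^{(4)}$ be distinct words obtained from $\mathbf r$ by scripts of the same type with at most $\tau$ edits. Suppose that the $\nu$-th script has all its positions in $[q_\nu,q_\nu+\tau D]$, where $q_\nu$ is its first position, and that $q_{\nu+1}-q_\nu\ge bD$. If all differences $\mathbf y^{(\nu)}-\mathbf y^{(\mu)}$ are $k_0$-null, then the type is neutral.*

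*Proof:* Let $s$ be the number of insertions minus the number of deletions, and let $W=2\tau D$. Then
$$y^{(\nu)}_i=r_i\ \text{ for } i<q_\nu,\qquad y^{(\nu)}_i=r_{i-s}\ \text{ for } i>q_\nu+W. \tag{3}$$
We will use that a sequence which takes at most two consecutive integer values does not change sign. Assume that the type is not neutral. There are three cases.

*Case 1: $s=0$.* The scripts then have one insertion and one deletion. The partial sums of $\mathbf y^{(\nu)}-\mathbf r$ take at most two consecutive values. Indeed, if the first edit deletes the bit $u$, they lie in $\{-u,1-u\}$. If it inserts $u$, they lie in $\{u-1,u\}$.

Let $E$ be the sequence of partial sums of $\mathbf y^{(1)}-\mathbf y^{(2)}$. By (3), the partial sums of $\mathbf y^{(2)}-\mathbf r$ vanish for $i<q_2$, and those of $\mathbf y^{(1)}-\mathbf r$ are constant for $i\ge q_2$. So $E$ does not change sign on either range. Since $E\ne0$, one of $f(i)=1$ and $f(i)=i-q_2+\frac12$ gives $\sum_if(i)E_i\neq0$. This contradicts (2).

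In the remaining cases $\sigma=|s|$ is positive and divides $P$.

*Case 2: $s\ne0$, and $r_{i_0}\ne r_{i_0-s}$ for some $i_0\in[q_2-3W,q_3+3W]$.* Let $\mathbf e=\mathbf y^{(4)}-\mathbf y^{(1)}$, with $\sigma$-step partial sums $E$. Both sequences are supported in $[q_1,q_4+W]$.

On the interval $J=[q_1+W+1,q_4-1]$ we have $e_i=r_i-r_{i-s}$. Consider the indices $i\in J$ with $i\equiv i_0\bmod\sigma$. Along these, $E_i-r_i$ is constant if $s>0$, and $E_i+r_{i+\sigma}$ is constant if $s<0$. Hence $E$ does not change sign on them. Since $e_{i_0}\ne0$, it is nonzero at $i_0$ or at $i_0-\sigma$. Both points have distance at least $bD/2$ from $q_1$ and from $q_4$.

Put $\Lambda=q_4-q_1$, and apply (2) on the residue class of $i_0$ with
$$f(i)=\big((i-q_1)(q_4-i)\big)^{2H+1}.$$
The terms with $i\in J$ do not cancel, and their sum has absolute value at least $(bD\Lambda/4)^{2H+1}$. There are at most $2b^H$ other nonzero terms. Each of them has $|E_i|\le2b^H$ and $|f(i)|\le(2W\Lambda)^{2H+1}$. Therefore
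$$\Big(\frac b{16\tau}\Big)^{2H+1}\le4b^{2H},$$
which is false for large $b$.

*Case 3: $s\ne0$, and $r_i=r_{i-s}$ for all $i\in[q_2-3W,q_3+3W]$.* Let $\mathbf e=\mathbf y^{(3)}-\mathbf y^{(2)}$ and $e'_i=e_i-e_{i-\sigma}$. The sequence $\mathbf e'$ is nonzero, $k_0$-null, and supported in $[q_2,q_3+W+\sigma]$.

Let $i$ be in this range and let $\mathbf y$ be one of the two words. If $y_{i-\sigma},\dots,y_i$ come from consecutive symbols of $\mathbf r$, then $y_i=y_{i-\sigma}$ by the assumption of this case. Each edit prevents this for at most $\tau+1$ values of $i$. So $\mathbf e'$ has at most $2\tau(\tau+1)\le k_0$ nonzero entries. A polynomial that vanishes at all but one of their positions gives a contradiction. ∎

*Proof of Theorem 1:* Take $k$ from Lemma 1 and fix the received word $\mathbf r$. For each codeword in the list, choose the type of a script with at most $\tau$ edits that produces it from $\mathbf r$. Among the scripts of this type that produce it, choose the one whose position vector $(p_1,\dots,p_t)$ is lexicographically smallest.

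In each script, the less frequent of the two kinds of edits occurs $(t-|N-n|)/2$ times. Hence a script contains at most $\kappa$ disjoint neutral clusters.

Let $g_\nu\in[0,H]$ be the least nonnegative integer with $p_{\nu+1}-p_\nu<b^{g_\nu}$. The type and the numbers $g_\nu$ split the list into $O(1)$ classes. Fix one class. A *$j$-box* is a nonempty set consisting of all codewords of the class with a given vector $(\lfloor p_\nu/b^j\rfloor)_\nu$. There is one $H$-box, and each $0$-box is a single codeword. Every $(j+1)$-box splits into at most $b^\tau$ $j$-boxes.

Call a level $j\in[0,H-1]$ *regular* if $j\ge1$ and no $g_\nu$ lies in $[j,j+3]$. At most $4\tau$ levels are not regular. We claim that at a regular level, every $(j+1)$-box splits into at most $6^\tau b^\kappa$ $j$-boxes.

At a regular level, each gap $p_{\nu+1}-p_\nu$ is either less than $b^{j-1}$ or at least $b^{j+3}$. The long gaps divide the edits into clusters, in the same way for the whole class.

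Fix a $(j+1)$-box and a reference codeword in it. Cut $\mathbf r$ in the middle of each long gap of the reference script. Within the box, every position varies by less than $b^{j+1}$. So for every codeword of the box, the $\nu$-th cluster acts on the $\nu$-th piece of $\mathbf r$. The codeword is the concatenation of the edited pieces, whose lengths depend only on the type and the cuts.

Compare two codewords of the box. The difference of their $\nu$-th edited pieces is supported within distance $2b^{j+1}$ of the first position of the $\nu$-th reference cluster. These positions are at least $b^{j+3}$ apart. By Lemma 1, each of the differences is $k_0$-null.

Further, if the $\nu$-th edited pieces are equal, then the $\nu$-th clusters have the same positions. Otherwise we could replace the lexicographically larger cluster by the smaller one without changing the codeword, contrary to the choice of the scripts.

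We can therefore apply Lemma 2 to each piece, with $D=b^{j-1}$. Within the box, the first position $q$ of a cluster that is not neutral cannot take four values that are pairwise at least $b^j$ apart. So $\lfloor q/b^j\rfloor$ takes at most $6$ values. For a neutral cluster it takes at most $b$ values. Given $\lfloor q/b^j\rfloor$, there are at most two values of $\lfloor p/b^j\rfloor$ for each further position $p$ of the cluster. This proves the claim.

Multiplying over all levels, the size of the class is at most
$$(6^\tau b^\kappa)^H\cdot(b^\tau)^{4\tau}=O\big(n^{\kappa+4\tau^2/H}\big)=O(n^{\kappa+\varepsilon}).\qquad∎$$

## IV. Discussion of the Upper Bound

### A. Illustration

Suppose that the channel makes $t_{\mathsf I}$ insertions and $t_{\mathsf D}$ deletions, with $t_{\mathsf I}+t_{\mathsf D}=\tau$. Then (1) becomes
$$\kappa=\lfloor\min(t_{\mathsf I},t_{\mathsf D})/2\rfloor.$$
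The following table compares $\kappa$ with the exponent of the bound in [1] for VT codes.

| $(t_{\mathsf I},t_{\mathsf D})$ | $(0,2)$ | $(1,1)$ | $(2,2)$ | $(0,8)$ | $(1,7)$ | $(2,6)$ | $(4,4)$ |
|---|---|---|---|---|---|---|---|
| $\tau-1$ | 1 | 1 | 3 | 7 | 7 | 7 | 7 |
| $\kappa$ | 0 | 0 | 1 | 0 | 0 | 1 | 2 |

The new exponent is symmetric in insertions and deletions, and only the less frequent kind of error matters.

### B. Only Deletions or Only Insertions

**Corollary 1 (Errors of One Kind).** *Fix $\tau$ and $\varepsilon>0$. There are binary linear congruence codes of redundancy $O(\log n)$ whose maximum list size is $O(n^\varepsilon)$ for $\tau$ deletions and for $\tau$ insertions. The same holds for any $\tau$ errors of which all but one have the same kind.*

In particular, the list size $n$ of [1] for two insertions/deletions can be lowered to $O(n^\varepsilon)$ at the cost of a constant factor in the redundancy.

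### C. Decoding

The sum $\sum_iix_i$ is constant on $\mathcal{VT}^{P,k}_{\mathbf a}(n)$, so this code is contained in a VT code. A polynomial-time list decoder is obtained by running the decoder of [1] and discarding the words that violate the other congruences. We have not optimized $k$, and we do not address efficient encoding.

## V. A Lower Bound for All Linear Congruence Codes

We now show that neutral clusters cannot be located by any other choice of congruences of comparable redundancy. The bound depends only on the size of the code, and the group $G$ may be arbitrarily large.

**Theorem 2 (Lower Bound).** *There is an absolute constant $c$ with the following property. Let $\mathcal C\subseteq\{0,1\}^n$ be a linear congruence code with $|\mathcal C|\ge2^{n-R}$, where $R\ge1$. For every $\tau$ and every nonnegative $N\in[n-\tau,n+\tau]$,*
$$\ell\ge\binom{\lfloor n\,2^{-c\sqrt R}\rfloor}{\kappa}.$$

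The proof finds one codeword with many disjoint windows, each of which can be changed by two insertions and two deletions without leaving the code.

We use the sunflower lemma of Erdős and Rado [18]: a family of more than $h!(B-1)^h$ sets of size $h$ contains $B$ sets whose pairwise intersections are all equal. The idea of applying it to subset sums, as in the next lemma, is due to Erdős and Sárközy [19].

**Lemma 3 (Equal Sums).** *Let $B\ge2$. Suppose that a sequence of $2h^2B$ elements of an abelian group has at most $2^h$ different sums over index sets of size $h$. Then there are $B$ disjoint nonempty index sets of size at most $h$ with the same sum.*

*Proof:* Some sum is attained by at least $2^{-h}\binom{2h^2B}h\ge(hB)^h$ sets of size $h$. Take a sunflower of $B$ such sets and remove their common intersection. ∎

**Lemma 4 (One Window).** *For every integer $u\ge1$ there is an integer $m=2^{O(u)}$ with the following property. Let $w_1,\dots,w_{2m+2}$ be elements of an abelian group. Suppose that the integer combinations $\sum_iz_iw_i$ with $\sum_i|z_i|\le m$ take at most $2^{u^2}$ values. Then there are distinct $\mathbf x,\mathbf x'\in\{0,1\}^{2m+2}$ with $d_{\mathsf L}(\mathbf x,\mathbf x')\le4$ and $\sum_ix_iw_i=\sum_ix'_iw_i$.*

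*Proof:* Put
$$K=2^u,\qquad B=12u^2K^3,\qquad m=4^u\cdot18u^4B\cdot2u^4B.$$

*Step 1: Reduction to a zero-sum problem.* For $\mathbf v\in\{0,1\}^{2m}$ and $p\in[1,m-1]$, consider the words
$$\mathbf x=(0,v_1,\dots,v_{2p},1,v_{2p+1},\dots,v_{2m}),\qquad \mathbf x'=(v_1,\dots,v_{2m},0,1).$$
Both contain $\mathbf v$ as a subsequence, so their distance is at most $4$. They are equal for $\mathbf v=0^{2p}(01)^{m-p}$. We start from this $\mathbf v$ and flip some of its bits.

View $\mathbf v$ as $m$ pairs of bits. The first $p$ pairs form the *left side*, and the others form the *right side*. Let
$$\alpha_j=w_{2j-1}-w_{2j},\qquad\beta_j=w_{2j-1}-w_{2j+1}.$$
The flips contribute additively to $\sum_i(x'_i-x_i)w_i$, as follows.

| Flips in pair $j$ | first bit | second bit | both bits |
|---|---|---|---|
| left side | $\alpha_j$ | $\beta_j-\alpha_j$ | $\beta_j$ |
| right side | $\beta_j$ | $\alpha_j-\alpha_{j+1}-\beta_j$ | $\alpha_j-\alpha_{j+1}$ |

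If some bit on the left is flipped, then $\mathbf x$ and $\mathbf x'$ differ at the first such position. So it suffices to find $p$ and a set of flips, at least one of them on the left, whose contributions sum to zero.

*Step 2: Cells.* Divide the pairs into *cells* of $2u^4B$ consecutive pairs. By Lemma 3 with $h=u^2$, each cell contains $B$ disjoint nonempty sets of at most $u^2$ pairs on which $\sum_j\beta_j$ has the same value $\beta$. Let $j_0$ and $j_1$ be the first and the last pair in their union, and put $\alpha=\alpha_{j_0}$ and $\alpha'=\alpha_{j_1}$.

A cell on the left can contribute any one of
$$\alpha,\qquad\beta-\alpha,\qquad\alpha',\qquad\beta-\alpha'. \tag{4}$$
For $\alpha$, flip the first bit of pair $j_0$. For $\beta-\alpha$, flip all the other bits of the set containing $j_0$. The same works for $\alpha'$.

A cell on the right can contribute any one of
$$y\beta,\qquad\alpha-\alpha'-y\beta,\qquad\text{where } y\in[0,B-1]. \tag{5}$$
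For $y\beta$, flip the first bits in $y$ of the sets. For the second value, flip both bits of all pairs in $[j_0,j_1-1]$, which contributes $\alpha-\alpha'$. Then undo the flips of the first bits in $y$ of the sets that do not contain $j_1$.

*Step 3: Units.* Divide the cells into $4^u$ *units* of $18u^4B$ consecutive cells. In each unit, apply Lemma 3 with $h=3u^2$ to the triples $(\alpha,\alpha',\beta)$ of its cells. This is allowed, because each coordinate of a sum of $h$ triples is a signed sum of at most $6u^4\le m$ weights.

We obtain $B$ disjoint nonempty sets of cells, called the *copies* of the unit, whose triples have the same sum. From now on, $(\alpha,\alpha',\beta)$ denotes this sum. By doing the same operation in all its cells, each copy can independently make one contribution (4) if the unit is on the left, or (5) if it is on the right.

*Step 4: Choice of $p$.* Call a family of group elements *independent* if it satisfies no nontrivial linear relation with coefficients in $[-K,K]$. For a set $U$ of units, the *$\alpha$-rank* is the largest size of an independent family among their values $\alpha$ and $\alpha'$. The *$\beta$-rank* is defined in the same way from their values $\beta$.

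Both ranks are less than $u$. Otherwise, $u$ independent values would have $(K+1)^u>2^{u^2}$ distinct combinations with coefficients in $[0,K]$. Each of these is a signed sum of at most $6u^5K\le m$ weights, contrary to the hypothesis.

Start with the set $U$ of all units. If its left half has smaller $\alpha$-rank, replace $U$ by that half. Otherwise, if its right half has smaller $\beta$-rank, replace $U$ by that half. Repeat as long as possible. The sum of the ranks decreases each time, so there are at most $2u-2$ replacements, and at least four units remain. Choose $p$ as the boundary between the two halves of the final set $U$.

Choose a nonempty list $A_1,\dots,A_d$ of at most $u$ values $\alpha$ or $\alpha'$ from the left half that contains a maximum independent family. This family is also maximum for $U$. Hence every value $\alpha$ or $\alpha'$ of $U$ has a multiple, with multiplier in $[1,K]$, that is a combination of the $A_l$ with coefficients in $[-K,K]$.

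In the same way, choose at most $u$ units in the right half whose values $\beta$ have this property for all values $\beta$ of $U$. Denote their triples by $(\alpha^{(i)},\alpha'^{(i)},\beta^{(i)})$.

*Step 5: Cancellation.* Let $Z=2uK^2$. For each chosen right unit, let $n_i\in[1,K^2]$ be the product of the multipliers for $\alpha^{(i)}$ and $\alpha'^{(i)}$. Then
$$\sum_in_i\big(\alpha^{(i)}-\alpha'^{(i)}\big)=\sum_lz_lA_l\qquad\text{with }|z_l|\le Z. \tag{6}$$
Let $\gamma_l$ be the value $\beta$ of the unit from which $A_l$ was taken. Let $M_l\in[Z,ZK]$ be $Z$ times the multiplier for $\gamma_l$. Then
$$\sum_lM_l\gamma_l=\sum_iy_i\beta^{(i)}\qquad\text{with }|y_i|\le uZK<B. \tag{7}$$

On the left, for each $l$, let $M_l$ copies contribute $\gamma_l-A_l$ and let $M_l-z_l\ge0$ copies contribute $A_l$. A unit supplies at most two of the $A_l$, so it needs at most $6ZK\le B$ copies. At least one bit is flipped. The total contribution of the left side is
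$$\sum_lM_l\gamma_l-\sum_lz_lA_l.$$

On the right, let the $i$-th chosen unit contribute $n_i(\alpha^{(i)}-\alpha'^{(i)})-y_i\beta^{(i)}$. By (5), this takes $n_i$ copies if $y_i\ge0$, and $n_i+1\le B$ copies if $y_i<0$.

By (6) and (7), all contributions sum to zero. ∎

It remains to place many such windows in a single codeword. The first step below is a Fourier argument from inverse Littlewood–Offord theory, cf. Nguyen and Vu [20].

*Proof of Theorem 2:* Let $u=\lceil\sqrt{R+3}\rceil$, take $m$ from Lemma 4, and put $L=2m+2$.

*Step 1: Most windows satisfy the hypothesis of Lemma 4.* Let $\chi$ be a uniformly random character of $G$. For $|z|=1$ we have $|1+z|/2\le\exp(-|1-z|^2/8)$. By orthogonality of characters,
$$2^{-R}\le\frac{|\mathcal C|}{2^n}\le\mathbb E\prod_i\frac{|1+\chi(w_i)|}2\le\mathbb E\exp\Big(-\frac18\sum_i|1-\chi(w_i)|^2\Big).$$
Let $S$ be the set of characters with $\sum_i|1-\chi(w_i)|^2\le8(R+1)$. The other characters contribute at most $2^{-R-1}$ to the last expectation. Hence $|S|\ge2^{-R-1}|G|$.

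For $g\in G$, define
$$\|g\|=\big(\mathbb E_{\chi\in S}|1-\chi(g)|^2\big)^{1/2}.$$
Then $\|-g\|=\|g\|$ and $\|g+g'\|\le\|g\|+\|g'\|$. If $\|g\|\le1$, the real part of $\mathbb E_{\chi\in S}\chi(g)$ is at least $1/2$. Parseval's identity gives
$$\sum_{g\in G}\big|\mathbb E_{\chi\in S}\chi(g)\big|^2=\frac{|G|}{|S|}\le2^{R+1}.$$
So at most $2^{R+3}\le2^{u^2}$ elements satisfy $\|g\|\le1$.

Since $\sum_i\|w_i\|^2\le8(R+1)$, at most $8(R+1)m^2$ positions have $\|w_i\|>1/m$. Take $\lfloor n/L\rfloor$ disjoint windows of $L$ consecutive positions, and discard those that contain such a position. In every remaining window, a signed sum $g$ of at most $m$ weights has $\|g\|\le1$. Thus Lemma 4 applies to each of them.

*Step 2: Many windows can be prescribed at once.* Arrange the remaining windows in as many disjoint groups of $Q=2L\lceil R\rceil$ windows as possible. For $i\in[1,L]$, the $i$-th *row* of a group consists of the $i$-th positions of its windows.

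Let $\mathbf c$ be a codeword and let $A$ be a row. A position in $A$ is *frozen* if all codewords that agree with $\mathbf c$ outside $A$ also agree with $\mathbf c$ in this position. If $F$ positions of $A$ are frozen, there are at most $2^{Q-F}$ such codewords. For uniformly random $\mathbf c\in\mathcal C$, the conditional entropy of the row therefore satisfies
$$Q-\mathbb EF\ \ge\ \mathsf H(\mathbf c_A\mid\mathbf c_{[1,n]\setminus A})\ \ge\ \log|\mathcal C|-(n-Q)\ \ge\ Q-R.$$
So a group has at most $LR\le Q/2$ frozen positions on average. By Markov's inequality, with probability at least $1/2$ it contains a window without frozen positions. Fix a codeword $\mathbf c$ for which this holds in at least half of the groups, and select one such window from each of these groups.

Any position of a selected window can be flipped by a change inside its row that preserves $\sum_ic_iw_i$. The rows are disjoint, and each contains at most one selected position. By linearity, these changes can be combined. Hence the contents of all selected windows can be prescribed arbitrarily within $\mathcal C$.

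The number of selected windows is at least
$$\frac12\left\lfloor\frac{\lfloor n/L\rfloor-8(R+1)m^2}{Q}\right\rfloor.$$
The numbers $m$, $L$, $Q$ and $R$ are all $2^{O(\sqrt R)}$. For a suitable absolute constant $c$, there are therefore at least $\lfloor n2^{-c\sqrt R}\rfloor$ selected windows.

*Step 3: The list.* Let $\mathbf c^*$ be a codeword that carries in each selected window the word $\mathbf x$ given by Lemma 4 for this window. Obtain $\mathbf r\in\{0,1\}^N$ from $\mathbf c^*$ by appending or removing $|N-n|$ final symbols.

Choose any $\kappa$ selected windows and replace $\mathbf x$ by $\mathbf x'$ in each of them. The result is a codeword, and its distance from $\mathbf r$ is at most $4\kappa+|N-n|\le\tau$. Different choices give different codewords. ∎

Theorems 1 and 2 together determine the exponent.

**Corollary 2 (Optimal Exponent).** *Fix $\tau\ge1$ and the difference $N-n\in[-\tau,\tau]$.*

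1. *Every sequence of binary linear congruence codes of redundancy $o(\log^2n)$ has $\ell\ge n^{\kappa-o(1)}$.*
2. *For every $\varepsilon>0$, some sequence of such codes has redundancy $O(\log n)$ and $\ell=O(n^{\kappa+\varepsilon})$.*

*If $\ell$ is also maximized over $N$, both statements hold with $\lfloor\tau/4\rfloor$ in place of $\kappa$.*

For example, with two insertions and two deletions, every linear congruence code of logarithmic redundancy has a list of size at least $n^{1-o(1)}$. Unrestricted codes of logarithmic redundancy correct these errors uniquely [7].

Our results do not decide whether $n^\varepsilon$ can be replaced by $n^{o(1)}$ at redundancy $O(\log n)$. We leave this open, even for two deletions.
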